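\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Adv}{Adv}

\title{The price of task-agnostic query selection\\ in black-box model classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
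Properties of a black-box generative model are inferred from its responses, and the number of responses needed depends on the queries.
We determine how many responses it takes to match, on every classification task at once, an oracle that knows the task and makes $m$ adaptive queries.
We assume finite query and response sets, independent responses, and models whose response distributions span a known linear space of dimension $D$.
A discriminative factorization of the energy distance with $r$ scalar directions and an injective embedding gives $D\le r+1$.
We construct a single $k$-round querying strategy that comes within any fixed $\epsilon$ of the oracle's risk on all tasks using
\[
O\Big(\min\Big\{Dm^2,\ D^2\big(m/\sqrt D\big)^{1+1/(2^k-1)}\Big\}\Big)
\]
responses.
This order is optimal in the worst case over families of models, for $\epsilon<0.3$, $D\ge16k$ and $m$ above an absolute constant.
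With unlimited rounds the optimal order is $\min\{Dm^2,D^{3/2}m\}$, and $\lceil\log_2\log_2m\rceil$ rounds attain it.
For each fixed $k$, even strategies that know the task cannot improve the exponent of $m$.
Both lower bounds hold at discriminative rank one, in families where every query induces the same distances between models.
\end{abstract}

\section{Introduction}

An auditor who wants to know whether a deployed model saw particular data, or follows a hidden instruction, can often do no more than send it queries.
When other models with known labels are available, this is a classification problem in which the auditor chooses the features and pays for each response.

\citet{hop2026} introduced the \emph{discriminative factorization} to explain why some queries are better than others.
They bound the probability that random queries miss a discriminative direction.
They also show empirically that queries selected from pairwise distances between models, with no knowledge of the task, reproduce the ordering of query sets chosen by an oracle.
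They leave a formal method of query selection to future work.
The underlying question is quantitative: if an oracle that knows the task succeeds with $m$ queries, how many are needed without that knowledge, and how should they be chosen?

We answer this question up to constant factors, in the worst case over families of models whose response distributions span a space of dimension $D$.
Each query returns one sampled response, and the oracle may be fully adaptive.
We make three contributions:
\begin{enumerate}[itemsep=0pt,topsep=2pt,parsep=2pt]
\item \textbf{A universal query strategy.}
One $k$-round strategy, built from the span of the family alone, matches the oracle up to a fixed error on every task, with any number of classes (Theorem~\ref{thm:upper}).
Its budget, shown in Table~\ref{tab:rates}, does not depend on the number of available queries, the number of possible responses, or the smallest response probability.
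The span and the classifier can be learned from finitely many reference models with known response distributions (Corollary~\ref{cor:learn}).
\item \textbf{A matching lower bound.}
The budget is optimal jointly in $D$, $m$ and $k$, for $D\ge16k$ and $m$ above a constant (Theorem~\ref{thm:lower}).
Additional rounds do not improve the worst case when $m\le\sqrt D$.
For larger $m$ and unlimited rounds, not knowing the task costs a factor of order $D^{3/2}$.
\item \textbf{A hierarchy of rounds at rank one.}
For each fixed $k$ and large $m$, there is a task of discriminative rank one with $O(k)$ possible responses that $k+1$ rounds solve with $m$ queries, while $k$ rounds need order $m^{1+1/(2^k-1)}$ even if the task is known (Theorem~\ref{thm:hierarchy}).
In particular, every fixed query set can be quadratically worse than two rounds of querying.
\end{enumerate}

\begin{table}[h]
\centering
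\begin{tabular}{@{}lcccc@{}}
\toprule
Rounds & $1$ & $2$ & $3$ & $\log_2\log_2 m$ or more\\
\midrule
Responses & $Dm^2$ & $D^{4/3}m^{4/3}$ & $D^{10/7}m^{8/7}$ & $D^{3/2}m$\\
\bottomrule
\end{tabular}
\caption{Worst-case order of the budget needed to match an $m$-query oracle on all tasks, for $m\ge\sqrt D$ and under the conditions of Theorem~\ref{thm:lower}.}
\label{tab:rates}
\end{table}

\subsection{Related work}

\paragraph{Inference on black-box models.}
Representations built from embedded responses \citep{helm2024,acharyya2024} support consistent model-level inference \citep{helm2025} and query-efficient evaluation \citep{hjp2026}.
The bounds of \citet{hop2026} concern random queries whose response distributions are observed exactly, as they are at temperature zero.
Active auditors \citep{yan2022,hartmann2026} choose queries for one specified property.
We count sampled responses and compete with all adaptive auditors on all properties simultaneously.

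\paragraph{Design of experiments.}
Adaptive testing of given hypotheses goes back to \citet{chernoff1959}, and our notion of universality is a form of deficiency in the sense of \citet{lecam1964}.
For scalar linear responses with constant noise variance, one design estimates the mean of every query at a cost of a factor $D$ \citep{kw1960}.
Recomputing such designs in phases is standard for linear bandits \citep{soare2014}, and \citet{maiti2026} study how much adaptivity helps there.
In our setting the variance of a response depends on the unknown model and can be arbitrarily small, so quiet queries are valuable and must be found.
\citet{chaudhuri2017} exploit this effect in a specific regression model.

\paragraph{Rounds of adaptivity.}
The closest phenomenon we know of occurs in quantum tomography, where adaptivity improves the cost of reaching infidelity $\gamma$ from $\gamma^{-2}$ to about $\gamma^{-1}$ \citep{mahler2013,chen2023}.
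Those results concern one estimation problem for one family of states and measurements.
Exponents that converge like $2^{-k}$ are familiar from batched bandits \citep{perchet2016,gao2019}.
Nested hard instances appear in batched optimization \citep{duchi2018,loginov2026}, and round hierarchies in property testing \citep{canonne2018}.
To our knowledge, the trade-off for general linear families and the factor $D^{3/2}$ are new.
We credit individual proof devices where they are used.

\section{Motivation and setting}\label{sec:setting}

Let $\Q$ be a finite set of queries and $\X$ a set of $V<\infty$ responses.
A \emph{model} $f$ answers the query $q$ with a draw from $P_f(q)$, independently of all other responses.
We identify $f$ with the vector in $\R^{\Q\times\X}$ whose entry $f(q,x)$ is the probability of answering $q$ with $x$.
The \emph{dimension} of a family $\F$ of models is the dimension of its linear span.

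\paragraph{Relation to the discriminative factorization.}
Let $g:\X\to\R^p$ be an embedding function and let $d_P^2$ be the energy distance \citep{szekely2013} between distributions of embedded responses.
A discriminative factorization of rank $r$ \citep{hop2026} is an identity
\[
d_P^2\big(P_f(q),P_{f'}(q)\big)=\sum_{\ell=1}^r\alpha_\ell(q)\,\phi_\ell(f,f')
\qquad(q\in\Q,\ f,f'\in\F)
\]
with $\alpha_\ell\in[0,1]$ and $\phi_\ell\ge0$.
Write $d_\Q^2(f,f')$ for the average of the left side over $\Q$.

\begin{lemma}\label{lem:dim}
Let $g$ be injective and let $\F$ have dimension $D$.
Then $D-1$ is the least dimension in which $(\F,d_\Q)$ has an exact Euclidean representation.
Under a factorization of rank $r$ we have $D\le1+r(V-1)$.
If moreover $\phi_\ell(f,f')=\|x_\ell(f)-x_\ell(f')\|_2^2$ with $x_\ell(f)\in\R^{p_\ell}$, then $D\le1+\sum_\ell p_\ell$.
\end{lemma}

Thus $D-1$ is the zero-stress dimension of multidimensional scaling, and the last bound restates an observation of \citet{hop2026}.
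With scalar directions, $D\le r+1$ however large $V$ is.
If $g$ is not injective, our results apply with $g(\X)$ as the response set, for both the strategy and the oracle.

\subsection{Motivating example: detecting a rare behavior}\label{sec:example}

Suppose that non-compliant models produce a flagged response with an additional probability $\beta$.
Under most phrasings of a query, all models trigger the flag at some constant background rate, and detecting the increase takes order $\beta^{-2}$ responses.
Under the right phrasing, which varies from model to model, the background rate is also of order $\beta$.
An oracle that knows this phrasing needs only order $\beta^{-1}$ responses.

The two classes differ by $\beta$ under either phrasing, so the distance between them does not indicate which query is better.
An auditor can instead spend some responses on locating the target model, and then choose a phrasing that is quiet for that model.
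Quieter queries locate the model more precisely, which gives access to quieter queries still.
Our results determine how fast this process can converge.

\subsection{Query strategies and risk}

A \emph{strategy} $\mathsf S$ with $k$ \emph{rounds} and \emph{budget} $N$ submits at most $k$ multisets of queries to the target model, with at most $N$ queries in total, counting repetitions.
Each multiset may depend on internal randomness and on the responses from earlier rounds.
A one-round strategy is a (possibly random) query set.
The \emph{transcript} records the internal randomness, the queries and the responses.

A \emph{task} on $\F$ is a distribution $P_{fY}$ on $\F\times\Y$, where $\Y$ is any finite set of classes.
Let $L(\mathsf S,P_{fY})$ be the Bayes risk, under 0--1 loss, of predicting the class from the transcript of $\mathsf S$.
The \emph{oracle risk} is
\[
L_m^*(P_{fY})=\inf\big\{L(\mathsf A,P_{fY}):\ \mathsf A\text{ has budget $m$ and any number of rounds}\big\}.
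\]
It is at most the risk of any oracle set of $m$ signal queries, under any representation and classifier.

\section{Universal query strategies}\label{sec:universal}

\begin{definition}
A strategy $\mathsf S$ is \textup{$(m,\epsilon)$-universal} for $\F$ if $L(\mathsf S,P_{fY})\le L_m^*(P_{fY})+\epsilon$ for every task $P_{fY}$ on $\F$.
\end{definition}

The responses of a universal strategy can be collected before the task is known.
Only the classifier depends on the task.

Our strategy maintains a nonempty compact convex set $\K$ of candidate models.
A \emph{probe} is a query $q$ together with a score $\xi:\X\to\R$.
Write
\[
\langle\xi,v\rangle_q=\sum_x\xi(x)\,v(q,x),
\qquad
\|\xi\|_q^2=\max_{f\in\K}\ \langle\xi^2,f\rangle_q .
\]
The second quantity is the largest second moment of the probe over the candidates.
As $\K$ shrinks it decreases, so quiet probes can be scaled up.

\begin{lemma}[Design]\label{lem:design}
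Let the span $U$ of $\K$ have dimension at most $D$.
There are finitely many probes $(q_i,\xi_i)$ with $\|\xi_i\|_{q_i}\le1$, and probabilities $w_i$, such that $\|v\|_w^2=\sum_iw_i\langle\xi_i,v\rangle_{q_i}^2$ defines a Euclidean norm on $U$ and
\begin{equation}\label{eq:design}
|\langle\xi,v\rangle_q|\le\sqrt D\,\|\xi\|_q\,\|v\|_w
\qquad\text{for every probe $(q,\xi)$ and every $v\in U$.}
\end{equation}
\end{lemma}

\paragraph{The strategy.}
Given a linear space $W$, start with $\K$ equal to the set of all models in $W$.
A round with batch size $b$ and tolerance $\epsilon'$ has three steps.
\begin{enumerate}[itemsep=0pt,topsep=2pt,parsep=2pt]
\item Compute the design of Lemma~\ref{lem:design} for $\K$.
Draw $i_1,\dots,i_b$ independently from $w$, submit $q_{i_1},\dots,q_{i_b}$, and receive $x_1,\dots,x_b$.
\item Form $\hat f=\frac1b\sum_t\xi_{i_t}(x_t)\,\tilde\xi_{i_t}$, where $\tilde\xi_i\in U$ represents the functional $\langle\xi_i,\cdot\rangle_{q_i}$ in the inner product of $\|\cdot\|_w$.
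\item Replace $\K$ by $\{f\in\K:\|f-\hat f\|_w^2\le D/(b\epsilon')\}$, or by one point of $\K$ if this set is empty.
\end{enumerate}
The last round consists of the first step only.
Batch sizes and tolerances double from one round to the next.

\subsection{Theoretical results}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants.
All proofs are in Appendix~\ref{app:theory}.
Define
\[
N_k(D,m)=\min\Big\{Dm^2,\ D^2\big(m/\sqrt D\big)^{1+1/(2^k-1)}\Big\},
\qquad
N_\infty(D,m)=\min\big\{Dm^2,\ D^{3/2}m\big\}.
\]

\begin{theorem}\label{thm:upper}
Let $W$ be the span of a nonempty family of dimension at most $D$.
For all integers $k,m\ge1$ and all $\epsilon\in(0,1)$, there is a $k$-round strategy with budget at most
\[
C\epsilon^{-5}\,N_k(D,m)
\]
that is $(m,\epsilon)$-universal for the family of all models in $W$.
\end{theorem}

The constant does not depend on $k$.
For $m\ge4$ and $k\ge\log_2\log_2m$ we have $N_k\le4N_\infty$.

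The factor $D^{3/2}$ balances two costs.
With enough rounds, order $D^2/h^2$ responses confine the target to a set whose Hellinger diameter is at most $h$ on every query.
On such a set, one more round of order $Dm+Dm^2h^2$ responses matches the oracle.
The two costs agree at $h^2=\sqrt D/m$.
The next result shows that no other approach does better.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $D\ge16k$ and $m\ge1920$.
There are a family of dimension at most $D$ and an injective embedding $g:\X\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item The energy distance has a discriminative factorization of rank one with $\alpha_1\equiv1$.
\item For every $k$-round strategy $\mathsf S$ with budget at most $cN_k(D,m)$, there is a balanced binary task with $L(\mathsf S,P_{fY})\ge0.4$ on which a single query, repeated $m$ times, has risk at most $0.1$.
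\end{enumerate}
For $D\ge16$, the same statement holds for strategies with any number of rounds, with $N_\infty$ in place of $N_k$.
\end{theorem}

For fixed $\epsilon<0.3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case budget of a universal strategy up to a constant factor in this range.
One might hope that knowing the task removes the need for many rounds, but it does not.

\begin{theorem}\label{thm:hierarchy}
Let $k\ge1$ and $m\ge Ck^52^{2^k}$.
There is a family of dimension at most $4k+3$, whose responses are embedded as at most $8k+8$ consecutive integers and whose energy distance has a factorization of rank one with $\alpha_1\equiv1$, and there is one balanced binary task on this family, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item some strategy with $k+1$ rounds and budget $m$ has risk at most $0.1$;
\item every strategy with $k$ rounds and budget at most $ck^{-11}m^{1+1/(2^k-1)}$ has risk at least $0.4$.
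\end{enumerate}
\end{theorem}

Fix $\eta\in(0,1)$, let $m$ be large, and take $k=\lfloor(1-\eta)\log_2\log_2m\rfloor$.
On the resulting task, the budget that $k$ rounds need exceeds $m$ by more than any power of $\log m$.
By Theorem~\ref{thm:upper}, $\lceil\log_2\log_2m\rceil$ rounds need only $O(m(\log\log m)^{3/2})$ responses.
In this sense the number of rounds is sharp, including its leading constant.

\subsection{Learning the strategy and the classifier}

In practice the family and the task are known through a collection of reference models.
As in the theory of \citet{hop2026}, we take their response distributions as given.
We build the strategy of Theorem~\ref{thm:upper} from the span of $n_0$ unlabeled models, and let $N$ be its budget.
Given $n$ labeled models $(f_i,y_i)$ and the target's responses $x_t$ to the queries $q_t$, we predict
\begin{equation}\label{eq:vote}
\hat y\in\arg\max_y\sum_{i:\,y_i=y}\ \prod_tf_i(q_t,x_t).
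\end{equation}

\begin{corollary}\label{cor:learn}
Let the reference models and the target be drawn independently from a task on a family of dimension at most $D$. Then
\[
\PP[\hat y\ne y]\le L_m^*(P_{fY})+3\epsilon+\frac D{n_0+1}+\sqrt{\frac{|\Y|\,(3N/\epsilon)^D}{n}} .
\]
\end{corollary}

Hence $D/\epsilon$ unlabeled models suffice for choosing the queries.
The last term is exponential in $D$, and it requires no assumption on how the class depends on the model.

\section{Hard families at discriminative rank one}\label{sec:hard}

Both lower bounds come from nesting the example of \S\ref{sec:example}.
Fix a number of levels $J\ge1$, integers $d_1,\dots,d_J\ge4$ and $d\ge1$, scales $\delta_1\ge\dots\ge\delta_J>0$ with $\sum_j\delta_j\le1/4$, and $\beta\in(0,1/8]$.
A model is specified by \emph{keys} $z_j\in[0,1]^{d_j}$, a \emph{slot} $s\in\{1,\dots,d\}$ and a class $y\in\{0,1\}$.
A query consists of guesses $u_j\in\{0,1/B,\dots,1\}^{d_j}$ and $\sigma\in\{0,\dots,d\}$, where $B$ is an integer with $B^2\ge J/\beta$.
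The response is a bit, equal to $1$ with probability
\begin{equation}\label{eq:hard}
p=\sum_{j=1}^J\delta_j\,\omega_j+\beta+\beta\,y\,\one[\sigma=s],
\qquad
\omega_j=\frac{\|u_j-z_j\|_2^2}{d_j}.
\end{equation}
We have $\beta\le p\le1/2$.
The model is an affine function of $z$, of $\sum_j\delta_j\|z_j\|_2^2/d_j$, and of $y$ times the indicator vector of $s$.
The family therefore has dimension at most $2+d+\sum_jd_j$.

A poor guess of key $j$ creates background noise of size $\delta_j$ that hides the later keys, so a strategy learns one key per round.
To state this precisely, fix a strategy.
Let $\PP_z$ be the law of its transcript when $y=0$, which does not depend on $s$, and let $\PP_{z,s}$ be the law when $y=1$.
Put $\Adv=\E\,\TV(\PP_z,\PP_{z,s})$, where $z$ and $s$ are independent and uniform.

\begin{proposition}\label{prop:adv}
Consider a strategy with budget $N$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
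\item If it has $J$ rounds, then
\[
\Adv\le1024\,N\sum_{j=2}^J\frac{\delta_j^2}{\delta_{j-1}d_j^2}+16\sqrt{\frac{N\beta^2}{d\,\delta_J}} .
\]
\item If $J=1$, then for any number of rounds, with $\kappa=N\delta_1/d_1^2$,
\[
\Adv\le C\kappa+2\sqrt{\kappa+\frac{512N\beta^2}{d\,\delta_1}} .
\]
\end{enumerate}
\end{proposition}

We then add responses that equalize the geometry of the queries without adding information.

\begin{lemma}[Padding]\label{lem:pad}
Suppose the family \eqref{eq:hard} has dimension at most $D$, and write $p_q(f)$ for its probabilities.
There is an integer $1\le R\le D$ such that, for $\lambda=1/2$ and for $\lambda=1/(1+2R^{5/2})$, there are models $f^+$ with $2R+2$ responses and an injective real embedding for which:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item the family $\{f^+\}$ has dimension at most $D$ and a factorization of rank one with $\alpha_1\equiv1$;
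\item a response of $f^+$ to $q$ can be simulated, without knowing $f$, from one randomly chosen query to $f$;
\item one fixed response has probability $\lambda p_q(f)$ when $f^+$ is asked $q$.
\end{enumerate}
For the second value of $\lambda$, the responses are embedded as $0,1,\dots,2R+1$.
\end{lemma}

\section{Discussion}

We determined the worst-case cost of selecting queries without knowing the task, as a function of the dimension of the family, the oracle's budget and the number of rounds.
In a low-dimensional family, one transcript of length linear in $m$ serves every later classification task nearly as well as $m$ queries tailored to that task.

The results also show what the discriminative factorization controls.
It bounds $D$, and through $D$ the cost of universality.
It does not by itself identify the best queries when responses are random.
In the families of Theorem~\ref{thm:hierarchy} there are no orthogonal queries and all rows of the query-model matrix of \citet{hop2026} coincide, yet the way queries are chosen changes the budget polynomially.
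What the matrix omits is the noise level of a query at the target.

\subsection*{Limitations and future work}

\textit{(i) Exact dimension.}
We assume an exact linear space and exactly known reference models.
Small departures are harmless.
If two models are within Hellinger distance $\eta$ on every query, their transcripts of length $N$ are within $\eta\sqrt N$ in total variation.
So if every model is within $\eta$ of a model in $W$, the excess risk in Theorem~\ref{thm:upper} grows by at most $\eta(\sqrt N+\sqrt m)$.
We do not treat larger departures or the cost of sampling the reference models.

\textit{(ii) Knowledge of the population.}
Theorem~\ref{thm:lower} concerns strategies that serve all distributions on the family.
For strategies that know the distribution of the models, Theorem~\ref{thm:hierarchy} settles the exponent of $m$, but the optimal dependence on $D$ is open.

\textit{(iii) Remaining parameters.}
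Our $k$-round lower bounds need dimension of order at least $k$, and smaller dimensions may allow better exponents.
We have not optimized the dependence on $\epsilon$.

\textit{(iv) Computation.}
The results are statistical.
We do not bound the time needed to compute the designs, and we report no experiments.

\appendix
\section{Theoretical Results}\label{app:theory}

We write $a=1-2^{-k}$, so that $1/2\le a<1$ and $1/a=1+1/(2^k-1)$.

\subsection{Dimension and design (Lemmas~\ref{lem:dim} and~\ref{lem:design})}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
The energy distance is a quadratic form in $P-P'$, and for injective $g$ it is positive unless $P=P'$ \citep{szekely2013}.
So $d_\Q$ comes from a Euclidean norm on the span $U_0$ of the differences $f-f'$.
The rows of a model sum to one and the rows of a difference sum to zero, so $\dim U_0=D-1$.
Fix $f_0\in\F$.
The distances determine the Gram matrix of the vectors $f-f_0$, which has rank $D-1$.
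This proves the first claim.
The third follows because $f\mapsto(\bar\alpha_\ell^{1/2}x_\ell(f))_\ell$ is an isometry, where $\bar\alpha_\ell$ is the average of $\alpha_\ell$.

For the second claim, let $\mathcal E_q(v)$ be the quadratic form applied to row $q$ of $v$.
The functions $(f,f')\mapsto\mathcal E_q(f-f')$ span a space of dimension at most $r$, so at most $r$ queries $q_i$ give a basis.
A relation $\mathcal E_q=\sum_ic_i\mathcal E_{q_i}$ that holds on all differences holds, by polarization, for the bilinear forms at all pairs $(f-f_0,f'-f_0)$, and hence on $U_0$.
Thus $v\in U_0$ vanishes if its rows $q_i$ vanish, and $\dim U_0\le r(V-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The theorem of \citet{kw1960} gives the following.
If a compact set $\mathcal B$ of linear functionals spans the dual of $U$, there is a finitely supported distribution $w$ on $\mathcal B$ with $\psi(v)^2\le\dim(U)\sum_iw_i\psi_i(v)^2$ for all $\psi\in\mathcal B$ and $v\in U$.

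Let $\mathcal B$ consist of the functionals $\langle\xi,\cdot\rangle_q$ with $\|\xi\|_q\le1$.
Responses $x$ with $f(q,x)=0$ throughout $\K$ affect neither the functional nor $\|\xi\|_q$, and on the other coordinates $\|\cdot\|_q$ is a norm.
So $\mathcal B$ is compact.
It contains a positive multiple of every coordinate functional, so it spans the dual and $\|\cdot\|_w$ is a norm.
Homogeneity gives \eqref{eq:design}.
\end{proof}

\subsection{Universality (Theorem~\ref{thm:upper})}

The Hellinger distance on query $q$ is $H_q(f,f')=\|\sqrt{f(q,\cdot)}-\sqrt{f'(q,\cdot)}\|_2\le\sqrt2$.
Let $\diam\K$ be its maximum over $q\in\Q$ and $f,f'\in\K$.
If $\diam\K\le h$, the triangle inequality in $\R^\X$ gives
\begin{equation}\label{eq:moment}
\|\xi\|_q\le\langle\xi^2,f\rangle_q^{1/2}+h\max_x|\xi(x)|\qquad\text{for every }f\in\K .
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
Let one round with batch size $b$ and tolerance $\epsilon'$ turn $\K$ into $\K'$.
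If the target lies in $\K$, it lies in $\K'$ with probability at least $1-\epsilon'$.
For all outcomes,
\[
(\diam\K')^2\le\frac{4D}{\sqrt{b\epsilon'}}\,\diam\K .
\]
\end{lemma}

\begin{proof}
The definition of $\|\cdot\|_w$ gives $\sum_iw_i\langle\xi_i,v\rangle_{q_i}\tilde\xi_i=v$ for $v\in U$.
Taking the trace, $\sum_iw_i\|\tilde\xi_i\|_w^2\le D$.
If the target $f$ is in $\K$, each term $\xi_{i_t}(x_t)\tilde\xi_{i_t}$ therefore has mean $f$, and its expected squared norm is at most $D$ because $\|\xi_i\|_{q_i}\le1$.
Hence $\E\|\hat f-f\|_w^2\le D/b$, and Markov's inequality gives the first claim.

Let $h=\diam\K$, let $f,f'\in\K'$ and fix $q$.
On row $q$ put $\xi=(\sqrt f-\sqrt{f'})/(\sqrt f+\sqrt{f'})$, with $0/0=0$.
Then $|\xi|\le1$ and $\langle\xi^2,f\rangle_q\le H_q^2(f,f')\le h^2$, so $\|\xi\|_q\le2h$ by \eqref{eq:moment}.
By \eqref{eq:design},
\[
H_q^2(f,f')=\langle\xi,f-f'\rangle_q\le\sqrt D\cdot2h\cdot2\sqrt{D/(b\epsilon')}.\qedhere
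\]
\end{proof}

The next proof uses the Gaussian sign argument from the little Grothendieck inequality \citep{pisier2012}, and the averaging argument from correlation rounding \citep{montanari2008,raghavendra2012}.

\begin{lemma}[The last round]\label{lem:last}
Let $\diam\K\le h$, and let $\mathsf S$ submit $b$ independent draws from the design for $\K$.
For every task on $\K$ and every strategy $\mathsf A$ with budget $m$,
\[
L(\mathsf S,P_{fY})\le L(\mathsf A,P_{fY})+\Big(\frac{2mD}b+4mh\sqrt{\frac Db}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Y\in\R^\Y$ be the indicator vector of the class.

\emph{Step 1: the gain from one response.}
Take any law of $(f,Y)$ with $f\in\K$.
Put $\bar f=\E f\in\K$, $\eta=\E Y$ and $v_y=\E[(Y_y-\eta_y)f]\in U$.
A response $x$ to the query $q$ moves the posterior mean of $Y$ by
\[
\Delta_q(x)=\big(v_y(q,x)/\bar f(q,x)\big)_{y\in\Y}.
\]
If $\bar f(q,x)=0$, then all $v_y(q,x)$ vanish and we set $\Delta_q(x)=0$.
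As a difference of probability vectors, $\|\Delta_q(x)\|_2\le\sqrt2$.
Define the gains
\[
G(q)=\sum_x\bar f(q,x)\,\|\Delta_q(x)\|_2^2,
\qquad
\bar G=\sum_iw_iG(q_i).
\]
We claim that
\begin{equation}\label{eq:gain}
G(q)\le2D\bar G+4h\sqrt{D\bar G}\qquad\text{for every }q .
\end{equation}
By Cauchy--Schwarz, $\sum_y\langle\xi_i,v_y\rangle_{q_i}^2\le\langle\xi_i^2,\bar f\rangle_{q_i}G(q_i)\le G(q_i)$.
Hence $\sum_y\|v_y\|_w^2\le\bar G$.
Let $\zeta$ be a standard Gaussian vector in $\R^\Y$, and set
\[
v_\zeta=\sum_y\zeta_yv_y,
\qquad
\xi_\zeta(x)=\|\Delta_q(x)\|_2\,\operatorname{sign}\big(\zeta\cdot\Delta_q(x)\big).
\]
Then $\E[\xi_\zeta(x)\,\zeta]=\sqrt{2/\pi}\,\Delta_q(x)$, so $G(q)=\sqrt{\pi/2}\;\E\langle\xi_\zeta,v_\zeta\rangle_q$.
Also $\E\|v_\zeta\|_w\le\bar G^{1/2}$, and \eqref{eq:moment} at $\bar f$ gives $\|\xi_\zeta\|_q\le G(q)^{1/2}+\sqrt2h$.
With $A=(\pi D\bar G/2)^{1/2}$, inequality \eqref{eq:design} yields
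\[
G(q)\le A\,G(q)^{1/2}+\sqrt2hA\le\tfrac12G(q)+\tfrac12A^2+\sqrt2hA .
\]
Thus $G(q)\le A^2+2\sqrt2hA$, which implies \eqref{eq:gain}.

\emph{Step 2: averaging.}
We may assume that $\mathsf A$ asks exactly $m$ queries, one at a time.
Run $\mathsf S$ and $\mathsf A$ on the same target with independent randomness.
Condition on the first $s$ draws and responses of $\mathsf S$, on the internal randomness of $\mathsf A$, and on the first $t$ responses to $\mathsf A$.
Let $\eta_{s,t}$, $G_{s,t}$ and $\bar G_{s,t}$ be the quantities of Step 1 for this conditional law, which is again supported on $\K$.
The array $\eta_{s,t}$ is a martingale in each index.
The next query $q^{\mathsf A}_{t+1}$ of $\mathsf A$ is determined by the conditioning, and the next draw of $\mathsf S$ is independent of it and of $(f,Y)$.
Orthogonality of martingale increments gives
\[
\E\|\eta_{s,m}-\eta_{s,0}\|_2^2=\sum_{t=0}^{m-1}\E\,G_{s,t}(q^{\mathsf A}_{t+1}),
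\qquad
\sum_{s=0}^{b-1}\E\,\bar G_{s,t}=\E\|\eta_{b,t}\|_2^2-\E\|\eta_{0,t}\|_2^2\le1 .
\]
Average the first identity over $s\in\{0,\dots,b-1\}$, and apply \eqref{eq:gain} and Jensen's inequality.
It follows that for some $s$,
\[
\E\|\eta_{s,m}-\eta_{s,0}\|_2^2\le m\big(2D/b+4h\sqrt{D/b}\big).
\]
More information cannot increase the Bayes risk, so
\[
L(\mathsf S,P_{fY})\le1-\E\|\eta_{s,0}\|_\infty,
\qquad
L(\mathsf A,P_{fY})\ge1-\E\|\eta_{s,m}\|_\infty .
\]
The two right-hand sides differ by at most $\E\|\eta_{s,m}-\eta_{s,0}\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $m\le\sqrt D$, then $N_k=N_1$, and we take $k=1$.
If $k>m$, we use only $m$ rounds, which changes $N_k$ by a factor of at most $m^{1/(2^m-1)}\le2$.
So we may assume that $k\le m$ and $N_k=D^2(m/\sqrt D)^{1/a}\ge Dm$.

Let $\Lambda=520^2\epsilon^{-5}$ and $b=\lceil\Lambda N_k\rceil$.
For $1\le i\le k-1$, round $k-i$ has batch size $\lceil2^{-i}b\rceil$ and tolerance $2^{-i}\epsilon/2$.
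Round $k$ has batch size $b$.
The total is at most $2b+k\le3b$.

Let $\K$ be the candidate set before round $k$, and put $\gamma=(32D^2/(b\epsilon))^{1/2}$.
By Lemma~\ref{lem:local}, the target lies in $\K$ with probability at least $1-\epsilon/2$, and round $k-i$ turns a diameter $h'$ into at most $(2^i\gamma h')^{1/2}$.
The initial diameter is at most $\sqrt2$ and $\sum_ii2^{-i}\le2$, so
\[
\diam\K\le\sqrt2\prod_{i=1}^{k-1}(2^i\gamma)^{2^{-i}}\le4\sqrt2\,\gamma^{2a-1}\le32\,\epsilon^{-1/2}(D^2/b)^{a-1/2}=:h .
\]
Therefore
\[
\frac{2mD}b+4mh\sqrt{\frac Db}
\le\frac2\Lambda+\frac{128}{\sqrt\epsilon}\,\frac m{\sqrt D}\Big(\frac{D^2}b\Big)^a
\le\frac2\Lambda+\frac{128}{\sqrt\epsilon\,\Lambda^a}
\le\frac{130}{\sqrt{\epsilon\Lambda}}=\frac{\epsilon^2}4 .
\]
Fix a task and a strategy $\mathsf A$ with budget $m$, together with its Bayes classifier.
Condition on the transcript of the first $k-1$ rounds and on the event $f\in\K$.
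This gives a task on $\K$, and we classify the last round with the Bayes rule for that task.
By Lemma~\ref{lem:last}, the conditional error exceeds that of an independent run of $\mathsf A$ by at most $\epsilon/2$.
Averaging, and adding $\PP[f\notin\K]\le\epsilon/2$, bounds the risk by $L(\mathsf A,P_{fY})+\epsilon$.
\end{proof}

\subsection{Finite collections (Corollary~\ref{cor:learn})}

\begin{proof}
Among $n_0+1$ vectors in a space of dimension $D$, at most $D$ lie outside the span of the others.
By exchangeability, the target lies outside the span $W$ of the unlabeled models with probability at most $D/(n_0+1)$.
Apply Theorem~\ref{thm:upper} to the task conditioned on $f\in W$.
The expected Bayes risk of the strategy is then at most $L_m^*(P_{fY})+\epsilon+D/(n_0+1)$.

Now fix $W$.
Let $\mu$ be the joint law of the transcript and the class, and let $\hat\mu$ be the same law for the empirical distribution of the labeled models.
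Rule \eqref{eq:vote} is a Bayes rule for $\hat\mu$, so its excess risk under $\mu$ is at most $\|\hat\mu-\mu\|_1$.

Models have norm one in the norm $\max_q\sum_x|v(q,x)|$.
By the volume bound, $\F$ contains an $(\epsilon/N)$-net in this norm with at most $(3N/\epsilon)^D$ points.
Replacing a model by its nearest net point changes the law of the transcript by at most $\epsilon$ in $L^1$.
So $\|\hat\mu-\mu\|_1$ is at most $2\epsilon$ plus the $L^1$ error of an empirical distribution on at most $|\Y|(3N/\epsilon)^D$ points.
By Cauchy--Schwarz, the mean of that error is at most the last term of the corollary.
\end{proof}

\subsection{Hidden keys (Proposition~\ref{prop:adv})}

The transcript contains the internal randomness, so $\Adv$ is an average over deterministic strategies.
We therefore assume that the strategy is deterministic.
Transcripts then take finitely many values, and every response has positive probability under every model.
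We use four facts.

\paragraph{(F1) Halting.}
Let $\PP$ and $\PP'$ be laws of the transcript under response probabilities $p_t,p_t'\in(0,1/2]$.
Take any rule that decides before each query, from the earlier responses, whether to halt.
By the chain rule and the bound $\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le2(p-p')^2/p'$, the halted transcripts have divergence at most $2\chi$, where
\[
\chi=\E_{\PP}\sum_{t\text{ asked}}\frac{(p_t-p_t')^2}{p_t'} .
\]
For any event $E$, write $\PP[E]\le\PP[\text{halt}]+\PP[E,\text{ no halt}]$ and apply Pinsker's inequality to the last term.
This gives $\TV(\PP,\PP')\le\PP[\text{halt}]+\sqrt\chi$.

\paragraph{(F2) Information about a key.}
Let $z$ be uniform and let $T$ have law $P_z$ given $z$.
Let $z^{(j,i)}$ be $z$ with coordinate $i$ of key $j$ set to zero.
Since the coordinates are independent,
\[
I(z_j;T\mid z_{<j})\le\sum_{i=1}^{d_j}I(z_{j,i};T\mid\text{all other coordinates})\le\sum_{i=1}^{d_j}\E\,\KL(P_z\|P_{z^{(j,i)}}).
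\]
Coordinatewise bounds of this kind are the usual source of quadratic dependence on the dimension in bandit problems \citep{shamir2013}.

\paragraph{(F3) Posterior density.}
Let $\pi_t>0$ be the posterior density of the uniform key $z_j$ along a finite increasing sequence of observations, and let $I$ be the mutual information between $z_j$ and all of them.
Then $1/\pi_t(z_j)$ is a likelihood ratio martingale with mean one.
The function $\Psi(x)=x-1-\log x$ is convex and nonnegative, and $\E\Psi(1/\pi_t(z_j))=I$ at the final time.
Doob's maximal inequality gives
\[
\PP\big[\max_t\pi_t(z_j)>e^{d_j}\big]\le I/(d_j-1)\le2I/d_j .
\]

\paragraph{(F4) Guessing a key.}
Let $\nu$ be a measure on $[0,1]^{d_j}$ with mass at most one and density at most $e^{d_j}$, and fix a guess $u_j$.
A ball of radius $\sqrt{d_jx}$ has volume at most $(2\pi ex)^{d_j/2}$, so $\nu[\omega_j\le x]\le(2\pi e^3x)^{d_j/2}$.
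Put $\omega_*=1/(2\pi e^5)$.
Integrating the tail of $1/\omega_j$, and using $\int_1^\infty x^{-d_j/2}dx\le1$ for $d_j\ge4$, gives
\[
\int\frac{d\nu}{\omega_j}\le4\pi e^3\le256,
\qquad
\int_{\omega_j<\omega_*}\frac{d\nu}{\omega_j}\le\frac{2e^{-d_j}}{\omega_*}.
\]

\begin{proof}[Proof of part (a)]
Let $y=0$ and let $z$ be uniform.
We define a halted experiment by induction on the round.
Let $T_j$ record its responses and halting decisions in rounds $1,\dots,j$.
Let $\pi_j$ be the conditional density of $z_j$ given $(z_{<j},T_{j-1})$.
If the experiment is still running at the start of round $j$, we halt it when $\pi_j(z_j)>e^{d_j}$.
This decision is a function of $z_{\le j}$ and $T_{j-1}$, so it does not involve the later keys.
In particular, each $\pi_j$ is positive everywhere.

The queries planned for round $j$ are determined by $T_{j-1}$.
Let $M_j$ be their number, with $M_j=0$ after an earlier halt, so that $\sum_jM_j\le N$.
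Apply (F4) to the density $\pi_j\one[\pi_j\le e^{d_j}]$.
Writing $\omega_{j,t}$ for the value of $\omega_j$ at query $t$, we get
\begin{equation}\label{eq:noise}
\E\sum_{t\text{ asked in round }j}\frac1{\delta_j\omega_{j,t}}\le\frac{256\,\E M_j}{\delta_j}.
\end{equation}

There is no halt in round $1$.
Let $j\ge2$, and set one coordinate of $z_j$ to zero.
This leaves the halting rule of the rounds $l<j$ unchanged.
It changes each response probability by at most $\delta_j/d_j$, and in round $l<j$ the changed probability is still at least $\delta_l\omega_{l,t}$.
By (F2), the divergence bound in (F1), and \eqref{eq:noise} with $\delta_l\ge\delta_{j-1}$,
\[
I(z_j;T_{j-1}\mid z_{<j})\le d_j\cdot2\Big(\frac{\delta_j}{d_j}\Big)^2\frac{256N}{\delta_{j-1}} .
\]
By (F3) with the single observation $(z_{<j},T_{j-1})$, the probability of halting in round $j$ is at most $1024N\delta_j^2/(\delta_{j-1}d_j^2)$.

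Finally, fix $(z,s)$ and apply (F1) to $\PP_z$ and $\PP_{z,s}$ with this halting rule.
A query in round $j$ contributes at most $\beta^2\one[\sigma_t=s]/(\delta_j\omega_{j,t})$ to $\chi$.
Neither $\PP_z$ nor the halting rule depends on $s$.
So by \eqref{eq:noise}, the mean of $\chi$ over $(z,s)$ is at most $256N\beta^2/(d\,\delta_J)$.
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $\delta=\delta_1$ and $\omega=\omega_1$.
Let $\tilde\PP_z$ be the law of the transcript under the response probability $\tilde p=\delta\max\{\omega,\omega_*\}+\beta$.
Setting a coordinate of $z$ to zero changes $\tilde p$ by at most $\delta/d_1$, and $\tilde p\ge\delta\omega_*$ always.
By (F2) and (F1) without halting, the transcript under $\tilde\PP_z$ has mutual information at most $2N\delta/(d_1\omega_*)$ with $z$.

Halt before the first query at which the posterior density of this auxiliary experiment, evaluated at $z$, exceeds $e^{d_1}$.
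By (F3), this has probability at most $4\kappa/\omega_*$ in the auxiliary experiment.
Let $p$ be given by \eqref{eq:hard} with either value of $y$.
Then $p\ge\delta\omega$ and $|\tilde p-p|\le\delta\omega_*\one[\omega<\omega_*]+\beta\one[\sigma=s]$, so
\[
\frac{(\tilde p-p)^2}p\le\frac{2\delta\omega_*^2\,\one[\omega<\omega_*]}\omega+\frac{2\beta^2\,\one[\sigma=s]}{\delta\omega}.
\]
A query is asked only if the current posterior density at $z$ is at most $e^{d_1}$, so (F4) applies to each query.
With $\tilde\PP_z$ as the first law in (F1), the mean of $\chi$ over $(z,s)$ is therefore at most
\[
4N\delta\omega_*e^{-d_1}+\frac{512N\beta^2}{d\,\delta}\le\kappa+\frac{512N\beta^2}{d\,\delta}.
\]
Thus (F1) bounds the mean distance from $\tilde\PP_z$ to each of $\PP_z$ and $\PP_{z,s}$.
The triangle inequality gives the claim with $C=8/\omega_*$.
\end{proof}

\subsection{Reduction to rank one (Lemma~\ref{lem:pad})}

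\begin{proof}
Let $R\le D$ be the dimension of the span of the functions $f\mapsto p_q(f)$.
Among them choose a basis $p_{q_1},\dots,p_{q_R}$ of largest absolute determinant, that is, a barycentric spanner \citep{awerbuch2008}.
Put $\theta(f)=(p_{q_l}(f))_{l\le R}$.
By Cramer's rule, $p_q(f)=c_q\cdot\theta(f)$ with $c_q\in[-1,1]^R$.
The matrix $A_q=(I-c_qc_q^\top/R)^{1/2}$ is then well defined and has entries in $[-1,1]$.

The model $f^+$ answers $q$ as follows.
With probability $\lambda$, it asks $f$ the query $q$, receives the bit $x$, and returns $(0,x)$.
Otherwise it draws $i$ and $l$ independently and uniformly from $\{1,\dots,R\}$, asks $f$ the query $q_l$, and receives $x$.
It then returns $(i,1)$ with probability $(1+(A_q)_{il}\,x)/2$, and $(i,0)$ otherwise.
This proves (ii) and (iii).
The map $f\mapsto f^+$ is linear, which bounds the dimension.

Embed the responses by $g(0,x)=\gamma x$ and $g(i,x)=2i+x$ for $i\ge1$, where $\gamma=(1-\lambda)^2/(4\lambda^2R^5)$.
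The two values of $\lambda$ give $\gamma=1/(4R^5)$ and $\gamma=1$.
On the line, the energy distance between distribution functions $F$ and $F'$ is $2\int(F-F')^2$ \citep{szekely2013}.
The total mass of each pair $\{(i,0),(i,1)\}$ does not depend on $f$.
For $i\ge1$, the mass of $(i,1)$ is $\frac{1-\lambda}{2R}\big(1+(A_q\theta(f))_i/R\big)$.
With $v=\theta(f)-\theta(f')$, the energy distance on query $q$ is therefore
\[
2\gamma\lambda^2(c_q\cdot v)^2+\frac{(1-\lambda)^2}{2R^4}\Big(\|v\|_2^2-\frac{(c_q\cdot v)^2}R\Big)=\frac{(1-\lambda)^2}{2R^4}\|v\|_2^2 .
\]
This does not depend on $q$, which proves (i).
\end{proof}

By (ii), any strategy for the padded family can be simulated on the family \eqref{eq:hard} with the same rounds and budget.
So Proposition~\ref{prop:adv} holds for the padded family as well.

\subsection{Optimality (Theorem~\ref{thm:lower})}

\begin{proof}
We use the padded family with $\lambda=1/2$, $\beta=240/m\le1/8$ and $d=\max\{4,\lceil D/16\rceil\}\le D/4$.
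For each $(z,s)$, consider the task that is uniform on the two models $(z,s,0)$ and $(z,s,1)$.
The oracle repeats the query with $\sigma=s$ and with $u$ the grid point nearest to $z$.
Its probabilities \eqref{eq:hard} under the two classes differ by $\beta$ and are at most $3\beta$.
Count the response in Lemma~\ref{lem:pad}(iii) and threshold midway between the two means.
By Chebyshev's inequality, the error is at most $12/(m\lambda\beta)=0.1$.

It remains to choose the other parameters so that $\Adv\le0.2$.
Then some $(z,s)$ has total variation at most $0.2$, and the strategy has risk at least $0.4$ on that task.

\emph{Any number of rounds.}
Take $J=1$, $d_1=d$ and $\delta_1=\frac14\min\{1,\sqrt D/m\}$.
The dimension is at most $2+2d\le D$.
If $N\le cN_\infty(D,m)$, then $N\delta_1\le cD^2/4$ and $N/\delta_1\le4cDm^2$.
Hence $\kappa\le64c$ and $N\beta^2/(d\,\delta_1)\le64\cdot240^2c$.
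For small $c$, Proposition~\ref{prop:adv}(b) gives $\Adv\le0.2$.

\emph{$k$ rounds.}
If $N_k\le4N_\infty$, the previous case applies after dividing $c$ by four.
Otherwise $m>\sqrt D$, and $\tau=(m/\sqrt D)^{1/a}$ satisfies $N_k=D^2\tau$ and $\tau^{2^{-k}}=N_k/N_\infty>4$.
Take $J=k$ and
\[
d_j=\max\big\{4,\lceil2^{j-k}D/16\rceil\big\},
\qquad
\delta_j=8^{j-k-1}\,\tau^{-1+2^{1-j}} .
\]
Then $\delta_1\le1/8$ and $\delta_j/\delta_{j-1}=8\tau^{-2^{1-j}}\le1/2$ for $2\le j\le k$, so the scales are admissible.
The dimension is at most $2+D/4+4k+D/8\le D$.
We have $\delta_j^2/\delta_{j-1}=8^{j-k}/\tau$.
So for $N\le cD^2\tau$,
\[
\frac{N\delta_j^2}{\delta_{j-1}d_j^2}\le256\,c\,2^{j-k},
\qquad
\frac N{\delta_k}\le8cD^2\tau^{2a}=8cDm^2 .
\]
Proposition~\ref{prop:adv}(a) gives $\Adv\le2^{19}c+16\cdot240\sqrt{128c}$, which is at most $0.2$ for small $c$.
\end{proof}

\subsection{The hierarchy of rounds (Theorem~\ref{thm:hierarchy})}

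\begin{proof}
Let $\tau\ge2^{2^k}$, to be chosen below.
Take $J=k$, $d_j=4$, $d=1$,
\[
\delta_j=\tfrac18\,\tau^{-1+2^{1-j}}\quad(1\le j\le k+1),
\qquad
\beta=\delta_{k+1}=\tfrac18\tau^{-a}.
\]
Then $\delta_j\le\delta_{j-1}/2$ and $\delta_j^2/\delta_{j-1}=1/(8\tau)$ for $2\le j\le k+1$.
The dimension is at most $4k+3$.
Pad with the second value of $\lambda$, so that $1/\lambda=O(k^{5/2})$ and there are at most $8k+8$ responses.
The task draws $z$ and $y$ independently and uniformly.

\emph{$k$ rounds fail.}
Proposition~\ref{prop:adv}(a) gives $\Adv\le8kN/\tau+6\sqrt{N/\tau}$, which is at most $0.2$ when $N\le\tau/(2000k)$.
By convexity, the class-conditional laws of the transcript are then within $0.2$ in total variation.
So the risk is at least $0.4$.

\emph{$k+1$ rounds succeed.}
Let $b=\lceil240k/(\lambda\beta)\rceil$.
By Lemma~\ref{lem:pad}(iii), $b$ repetitions of a query give an unbiased estimate of its probability $p$ in \eqref{eq:hard}, with variance at most $p/(\lambda b)$.
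Round $j\le k$ produces a guess $\hat u_j$.
Write $S_j=\sum_{l\le j}\delta_l\|\hat u_l-z_l\|_2^2/4$, with $S_0=0$.
We show by induction that $\E S_j\le j\beta/k$.

In round $j$, set $\sigma=0$, $u_l=\hat u_l$ for $l<j$, and $u_l=0$ for $l>j$.
Let $u_j$ run through $0$ and the four unit vectors, and repeat each of these five queries $b$ times.
Their probabilities are at most $S_{j-1}+2\delta_j$.
Moving $u_j$ from $0$ to the $i$th unit vector changes $p$ by $\delta_j(1-2z_{j,i})/4$.
This gives a conditionally unbiased estimate $\hat z_{j,i}$ of $z_{j,i}$ with conditional variance at most $8(S_{j-1}+2\delta_j)/(\lambda b\delta_j^2)$.
Let $\hat u_{j,i}$ be the nearest grid point, so that $|\hat u_{j,i}-z_{j,i}|\le|\hat z_{j,i}-z_{j,i}|+1/(2B)$.
Since $\E S_{j-1}\le\beta\le\delta_j$,
\[
\E[S_j-S_{j-1}]\le\frac{16\,(\E S_{j-1}+2\delta_j)}{\lambda b\,\delta_j}+\frac{\delta_j}{2B^2}\le\frac{48}{\lambda b}+\frac\beta{16k}\le\frac\beta k .
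\]

In round $k+1$, repeat each of the queries $(\hat u,\sigma=0)$ and $(\hat u,\sigma=1)$ $b$ times.
Their probabilities differ by $\beta y$ and are at most $S_k+2\beta$.
So we estimate $\beta y$ with mean squared error at most $6\beta/(\lambda b)$.
Thresholding at $\beta/2$ errs with probability at most $24/(\lambda b\beta)\le0.1$.

The budget is $(5k+2)b\le Ck^5\tau^a$ for an absolute constant $C\ge1$.
Given $m\ge Ck^52^{2^k}$, choose $\tau=(m/(Ck^5))^{1/a}\ge2^{2^k}$.
This proves (i).
Since $1/a\le2$, we have $\tau/(2000k)\ge ck^{-11}m^{1/a}$, which proves (ii).
\end{proof}

\end{document}
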